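# How Low Can the Barrier Go? Queue Stability of a Learning Automata-based Fair Load Balancer with Completion-Time Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fair load balancer of Yazidi, Hassan, Hammer and Oommen is a Learning Automaton (LA) with step size $\theta$ whose action probabilities stay above a barrier $p_{min}$. Its fairness is derived by letting $p_{min}\to0$. We ask how small the barrier can be before the queues explode. We study the exact process with Poisson arrivals and exponential first-come-first-served servers, in which a response time becomes known when the request completes. With two servers, no positive barrier is too small. With any number of servers, the scheme is stable at every load below capacity if $e^{-c/\theta}\le p_{min}\le c$, where $c$ depends only on the slowest server's share of the capacity. For every number of servers from three upwards, we give an open set of rates for which one server could carry all the traffic, and yet, for every $\theta$, all sufficiently small barriers make the system unstable. For these rates we determine the critical barrier as $\theta\to0$. It is $e^{-(C+o(1))/\theta}$, where $C$ is an explicit integral. None of the results requires a separation between the time scales of the estimator and the automaton.**

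***Index Terms*—Learning Automata, Fair Load Balancing, Artificial Barriers, Delayed Feedback, Queue Stability.**

## I. Introduction

Yazidi *et al.* [1] proposed a Load Balancing (LB) scheme that needs neither service rates nor queue lengths. The dispatcher rewards a server whose response time is below the mean of the estimated response times of all the servers. Rewards drive a linear reward-inaction rule, and an artificial barrier $p_{min}$ prevents any server from being abandoned. The barrier distorts the allocation, so the fair equilibrium is obtained in [1] as $p_{min}\to0$.

How far can the barrier actually be lowered? The analysis in [1] cannot tell us, because it treats every queue as stationary and every response time as available at once. A dispatcher learns a response time only when the request completes. We therefore keep the update rules of [1], apply them at completions, and analyze the automaton and the queues together.

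### A. Distinctive Properties of the Problem

Three effects interact.

1) A backlogged server reports at its service rate, whatever its action probability. A lightly loaded server reports only as often as it is chosen.
2) The threshold is an average, so a badly backlogged server is rewarded whenever another is sufficiently worse.
3) A report is as old as the response time that it contains, so overshoots grow with the backlog.

Consequently, two slow servers can take turns capturing all the traffic while a fast server idles. Informally, it takes a time of about $e^{C/\theta}$ to push the fast server down to the barrier, and about $1/p_{min}$ for it to return. Stability depends on which time is longer.

### B. Contributions of the Paper

For the model of Section IV-A, we prove the following.

- With two servers, the scheme is stable below capacity provided that the barrier traffic $\lambda p_{min}$ is below each service rate (Theorem 1).
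- With any number of servers, a window $e^{-c/\theta}\le p_{min}\le c$, independent of the load, guarantees stability below capacity (Theorem 2).
- For an open family of systems with two slow servers and one or more fast ones, stability is lost at an exponentially small barrier, and we find the exact exponent (Theorem 3).

### C. Organization of the Paper

Section II reviews related work and Section III recalls the automaton. Section IV contains the model, the theorems and their proofs. Section V gives an example, and Section VI concludes.

## II. Background and Related Work

The barrier mechanism comes from [2]. It was applied to LB in [1] and to games in [3], where the step size tends to zero for a small fixed barrier. The experiments in [1] show a temporary overload after a change of service rates, but long-run queue stability is not analyzed. The closest queueing analysis that we know is that of Purkayastha and Baras [4]. They study a different reinforcement rule, ant routing, through an approximating differential equation.

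Old information is known to cause oscillations in LB [5], [6]. Abe and Phung-Duc [7] recently obtained local stability boundaries for two infinite-server queues with an externally specified delay. In our problem the queues generate the delay, and the oscillations grow without bound. Moyal and Perry [8] study instability caused by routing errors. Van Kempen *et al.* [9] use forced exploration to learn the rates of two servers, with a dispatcher that sees the queue lengths. We know of no earlier determination of a critical barrier for the queue stability of an LA.

Several of our tools are classical. Lemma 2 adapts the fluid method of Dai and Meyn [10]. Proving instability through expanding cycles goes back to Rybko and Stolyar [11] and Bramson [12]. Exponential test functions for linear learning rules were used by Norman [13], and our constant $C$ has the form of a Freidlin–Wentzell quasi-potential [14]. What we add is a change of variable that accounts for the rewards still waiting in the queues, together with the expanding cycle of this particular scheme.

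## III. Stochastic Learning Automata

An LA with $r\ge2$ actions chooses action $i$ with probability $p_i$. We abbreviate $p_{min}$ to $\epsilon$, where $0<\epsilon<1/r$, and put $p_{max}=1-(r-1)\epsilon$. Let $0<\theta<1$. When action $i$ is rewarded,

$$p_i\leftarrow p_i+\theta(p_{max}-p_i),\qquad p_j\leftarrow p_j+\theta(\epsilon-p_j)\quad(j\ne i).\tag{1}$$

A penalty changes nothing. All probabilities start at or above $\epsilon$, and they remain so.

## IV. LA Load Balancing Model

### A. Model

Requests arrive as a Poisson process of rate $\lambda>0$, and each is sent to server $i$ with the current probability $p_i$. Server $i$ works in order of arrival, with independent exponential service times of rate $\mu_i$. Put

$$\mu=\sum_i\mu_i,\qquad \mu_*=\min_i\mu_i,\qquad \sigma=\mu_*/\mu .$$

Fix $0<\alpha\le1$. When a request leaves server $i$ with response time $s$, the dispatcher does the following.

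1) It sets $\hat s_i\leftarrow\hat s_i+\alpha(s-\hat s_i)$ and computes $\hat s=\frac1r\sum_j\hat s_j$.
2) It rewards action $i$, using (1), if $s\le\hat s$.

The analysis in [1] uses the test $s\le\hat s$, while its pseudo-code uses $\hat s_i\le\hat s$. **All our results hold for either test and for every $\alpha$.**

The Markov state $X$ consists of $p$, the nonnegative estimates $\hat s_i$, and the ages of the requests present. Let $Q_i$ be the number of requests at server $i$, and let $R_i$ be the age of the oldest one, or $0$ if there is none. Put $Q=\sum_iQ_i$ and $|X|=\sum_i(Q_i+R_i+\hat s_i)$.

The system is **stable** if, from every initial state,

$$\limsup_{t\to\infty}\frac1t\int_0^tE[Q(s)]\,ds<\infty .$$

It is **unstable** if, from every initial state, $|X(t)|\to\infty$ almost surely, and $\liminf_{t\to\infty}Q(t)/t>0$ with positive probability.

### B. Fluid Limits

All parameters, including $\theta$ and $\epsilon$, are fixed in this subsection. Let $A_i(t)$ and $D_i(t)$ count the arrivals and departures at server $i$. For a function $f$ of $p$ and the queue lengths, let $\mathcal Lf(X)$ be the sum, over the possible next events in state $X$, of the rate of the event times the change in $f$. If $f$ has bounded jumps, then

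$$A_i(t)-\lambda\int_0^tp_i,\qquad D_i(t)-\mu_i\int_0^t1_{Q_i>0},\qquad f(X(t))-f(X(0))-\int_0^t\mathcal Lf$$

are martingales with variance $O(t)$.

Fix a horizon $T$ and a finite list of such functions, namely those used in the proof at hand. A path is *$N$-regular* if all these martingales have modulus at most $N^{3/4}$ on $[0,NT]$. By Doob's inequality, this fails with probability $O(N^{-1/2})$, uniformly in the initial state.

Take $N$-regular paths with $N\to\infty$ and $|X(0)|=O(N)$. Along a subsequence, $A_i(Nt)/N$, $D_i(Nt)/N$ and $Q_i(Nt)/N$ converge uniformly to Lipschitz functions $a_i,d_i,q_i$. Since $t-R_i(t)$ is nondecreasing, Helly's theorem lets us assume that $R_i(Nt)/N\to\rho_i(t)$ pointwise, where $\rho_i$ has at most countably many discontinuities. We call the result a *fluid limit*, and write $q=\sum_iq_i$ and $w_i=q_i(0)/\mu_i$. Statements about derivatives are meant almost everywhere. Clearly

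$$q_i=q_i(0)+a_i-d_i,\qquad\sum_i\dot a_i=\lambda,\qquad\dot a_i\ge\lambda\epsilon,\qquad \dot d_i\le\mu_i .$$

Moreover, $\dot d_i=\mu_i$ where $q_i>0$, and $\dot q_i=0$ where $q_i=0$. In particular, $d_i$ is strictly increasing.

At a time $t\in(0,T)$ at which all the $\rho_j$ are continuous, call server $i$ **open** if $\rho_i(t)<\frac1r\sum_j\rho_j(t)$, and **shut** if the reverse strict inequality holds.

**Lemma 1.** *Every fluid limit has the following properties.*

*(a) If $t<w_i$, then $\rho_i(t)\ge t$. If $t>w_i$, then $\rho_i(t)\le t$ and*

$$a_i(t-\rho_i(t))=d_i(t)-q_i(0).\tag{2}$$

*Hence, for $t>w_i$, $\rho_i$ is continuous and $q_i/\lambda\le\rho_i\le q_i/(\lambda\epsilon)$.*

*(b) Let all the $\rho_j$ be continuous at $t\in(0,T)$. Then $\hat s_j(Nt)/N\to\rho_j(t)$. On some neighborhood of $t$ in scaled time, and for all large $N$, any completion at a server open at $t$ would be rewarded, and any completion at a server shut at $t$ would be penalized.*

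*(c) If server $i$ is shut at $t$, then $\dot a_i=\lambda\epsilon$ near $t$.*

*Proof.* (a) The server is busy until $w_i$, so $d_i(w_i)=q_i(0)$. Before $w_i$, an initial request is in service. After $w_i$, all the initial requests have left, and the requests present are those that arrived during the last $R_i$ time units. Passing to the limit gives (2). The remaining claims follow from $\lambda\epsilon\le\dot a_i\le\lambda$.

(b) Let $\gamma>0$. By the monotonicity of $t-R_j(t)$, we have $|R_j/N-\rho_j(t)|\le\gamma$ on a neighborhood of $t$ for large $N$. The reported response times are values of $R_j$. Each server reports on the order of $N$ times in every subinterval, and $\hat s_j=O(N)$. Thus $|\hat s_j/N-\rho_j(t)|\le2\gamma$ on a smaller neighborhood, and a further update preserves this bound. For small $\gamma$, both tests give the stated outcome.

(c) Some other server is open. It earns on the order of $N$ rewards in every nearby subinterval, and each one multiplies $p_i-\epsilon$ by $1-\theta$. Server $i$ earns none. □

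For an interval $[s,t]$, let $\langle\cdot\rangle$ denote the time average over $[Ns,Nt]$. Relations between such averages are meant up to terms that vanish as $N\to\infty$. By regularity,

$$\langle\mathcal Lf\rangle=0\tag{3}$$

for every listed $f$ that is bounded, or is $o(N)$ at both endpoints. Also, $\lambda\langle p_i\rangle$ is the mean slope of $a_i$. A bound on $\langle p_i\rangle$ over all small intervals around $t$ therefore bounds $\dot a_i(t)/\lambda$.

**Lemma 2.** *Suppose that there is $T_0>1+1/\mu_*$ such that $q(T_0)=0$ for every fluid limit with $T=T_0+1$ and $|X(0)|\le N$. Then the system is stable.*

*Proof.* By Lemma 1 and the extraction of subsequences, $|X(NT_0)|/N\to0$ uniformly over regular paths with $|X(0)|\le N$. On every path, $|X(NT_0)|$ is at most $O(N)$ plus the Poisson number of arrivals, so its fourth moment is $O(N^4)$. By the Cauchy–Schwarz inequality, there is $N_0\ge1$ such that $E|X(NT_0)|^2\le N^2/2$ whenever $N\ge\max(N_0,|X(0)|)$.

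Set $\tau_0=0$, $N_n=\max(N_0,|X(\tau_n)|)$ and $\tau_{n+1}=\tau_n+N_nT_0$. Then $EN_{n+1}^2\le\frac12EN_n^2+N_0^2$, so $EN_n^2$ is bounded. Finally, $E\int_{\tau_n}^{\tau_{n+1}}Q=O(EN_n^2)$ and $\tau_n\ge n$. □

### C. Theoretical Analysis: Stability

**Theorem 1.** *If $r=2$, $\lambda<\mu$ and $\lambda\epsilon<\mu_*$, then the system is stable for every $\theta$.*

*Proof.* Consider a fluid limit as in Lemma 2, and $t>1/\mu_*$. If both queues are positive, then $\dot q=\lambda-\mu$. If only $q_i$ is positive, then server $i$ is shut and $\dot q=\lambda\epsilon-\mu_i$. Both drifts are negative, so Lemma 2 applies. □

**Theorem 2.** *There is $c>0$, depending only on $\sigma$, such that if*

$$e^{-c/\theta}\le\epsilon\le c,$$

*then the system is stable for every $\lambda<\mu$.*

*Proof.* Put $\gamma=\sigma^2/27$ and $\beta=1-\gamma$. We have $r\le1/\sigma$, and the hypothesis gives $\theta\le c/\ln(1/c)$. A sufficiently small $c$ therefore ensures that

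$$r\epsilon+\frac{r\theta}{\gamma}\le\frac{\gamma\sigma}2,\qquad \epsilon\ge\frac{2^{r+3}}{\gamma^2\sigma}\,e^{-\gamma^2\sigma/(2\theta)}.\tag{4}$$

Consider a fluid limit as in Lemma 2, and $t>1/\mu_*$ with $q(t)>0$. Let $B=\{i:q_i(t)>0\}$, and let $I$ be its complement. If $I$ is empty, then $\dot q=\lambda-\mu$. We show that otherwise $\dot q\le-\mu_*/2$. This is obvious if $\lambda\le\mu_*/2$, so assume that $\lambda>\mu_*/2$.

All the servers in $I$ are open, and a server $\ell\in B$ that maximizes $\rho_\ell(t)$ is shut. We work in the neighborhood given by Lemma 1(b).

*a) Accounting for pending rewards:* Let $\lambda'=\min(\lambda,\mu-\mu_\ell)\ge\sigma\mu/2$ and $\chi(n)=(1-\beta^n)/\gamma$. For each set of servers $S\supseteq B$, define

$$p_S=\sum_{i\in S}p_i,\qquad m_S=\sum_{i\in S\setminus\{\ell\}}\mu_i,\qquad U_S=(p_S-|S|\epsilon)(1-\theta)^{\sum_{j\notin S}\chi(Q_j)},$$

$$E_S=U_S-m_S/\lambda',\qquad f_S=e^{\gamma E_S/\theta}.$$

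By (4), $0\le p_S-U_S\le\gamma\sigma/2$. Only three kinds of event change $U_S$:

- An arrival at $j\notin S$ multiplies it by $(1-\theta)^{\beta^{Q_j}}$.
- A completion at $j\notin S$ multiplies it by $(1-\theta)^{1-\beta^{Q_j-1}}$.
- A reward in $S$ adds at most $\theta(1-p_S)$. Such rewards have total rate at most $m_S$.

For $j\notin S$, the two exponents, weighted by their rates, sum to

$$\lambda p_j\beta^{Q_j}+\mu_j(1-\beta^{Q_j-1})1_{Q_j>0}\ \ge\ \beta\min(\lambda'p_j,\mu_j).$$

We have $(1-\theta)^w\le1-\theta w$ for $w\in[0,1]$. For $z\in[0,\gamma]$, we have $e^{-z}\le1-\beta z$ and $e^z\le1+(1+\gamma)z$. Hence

$$\mathcal Lf_S\le\gamma f_S\Big[(1+\gamma)m_S(1-p_S)-\beta^2U_S\sum_{j\notin S}\min(\lambda'p_j,\mu_j)\Big].\tag{5}$$

In particular, $\mathcal Lf_S\le2\gamma\mu f_S$.

*b) The largest excess is rarely large:* Let $E^*=\max_SE_S$ and $F=\sum_Sf_S$. Suppose that $E^*\ge6\gamma$, and let $E_S\ge E^*-\gamma\sigma/2$. The set of all servers has $E_S\le0$, so $S$ is a proper subset and $1-p_S\ge\epsilon$. Every $j\notin S$ satisfies $\lambda'p_j\le(1+\gamma)\mu_j$, since otherwise

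$$E_{S\cup\{j\}}-E_S\ge p_j-\mu_j/\lambda'-\gamma\sigma/2>\gamma\sigma/2 .$$

The sum in (5) is thus at least $\beta\lambda'(1-p_S)$. Since $E_S\ge5\gamma$, we have $m_S\le\lambda'$, and

$$\mathcal Lf_S\le\gamma f_S(1-p_S)\lambda'(4\gamma-E_S)\le-\gamma^2\lambda'\epsilon f_S .$$

Put $\kappa=2^{r+1}\mu e^{-\gamma^2\sigma/(2\theta)}$, so that $\gamma^2\lambda'\epsilon\ge2\kappa$ by (4). The remaining sets contribute at most $\kappa e^{\gamma E^*/\theta}$ to $\mathcal LF$. Therefore $\mathcal LF\le-\kappa e^{\gamma E^*/\theta}$ when $E^*\ge6\gamma$. When $E^*<6\gamma$,

$$\mathcal LF\le2^{r+1}\gamma\mu e^{6\gamma^2/\theta}\le\gamma\kappa e^{7\gamma^2/\theta}.$$

Now (3) gives $\langle1_{E^*\ge7\gamma}\rangle\le\gamma$, and so $\langle p_B\rangle\le m_B/\lambda'+9\gamma$.

*c) The backlog drains:* Let $\pi=\sum_{i\in B}\dot a_i(t)/\lambda$. We have shown that $\lambda'\pi\le m_B+9\gamma\mu$. If $\lambda'<\lambda$, then, with $\mu_I=\sum_{j\in I}\mu_j$,

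$$\lambda'(1-\pi)\ge\mu_I-9\gamma\mu,\qquad\lambda(1-\pi)=\sum_{j\in I}\dot d_j\le\mu_I .$$

These imply $\lambda-\lambda'\le9\gamma\mu/\sigma$, which is also true if $\lambda'=\lambda$. As $\sigma\le1/2$,

$$\lambda\pi\le m_B+9\gamma\mu(1+1/\sigma)\le m_B+\mu_*/2 .$$

Thus $\dot q=\lambda\pi-m_B-\mu_\ell\le-\mu_*/2$, and Lemma 2 applies. □

### D. Theoretical Analysis: The Critical Barrier

Let $r\ge3$ and $k=r-1$. Call servers 1 and 2 *slow* and the others *fast*, and let $\nu=\min_{j\ge3}\mu_j$. For $i=1,2$, put $L_i=\lambda/\mu_i$ and $c_i=1-1/L_i$. Define

$$b=\frac{c_1}{kc_2-c_1},\qquad g=1+bL_2-L_1 .$$

Throughout this subsection we assume that

$$\nu>\lambda,\qquad2<L_1<L_2,\qquad1<g<\frac{L_1-1-b}{r-2}.\tag{H}$$

These conditions are open, and they can be met for every $r\ge3$. Indeed, take $L_1=2r-1$. For $L_2\ge L_1$ we have $b\le1$, and $g$ passes from a value at most 1 to infinity as $L_2$ grows. Choose $L_2$ so that $g=2$.

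Write $L=L_2$. For $u\in[0,1]$ and $z\ge0$, let

$$G(u,z)=\frac{e^{z(1-u)}-1}{1-u}-L(1-e^{-zu}),$$

where the first term is $z$ at $u=1$. This function is strictly convex in $z$, vanishes at $z=0$ with slope $1-Lu$, and is at least $z-L$. Let $\xi(u)$ be its largest nonnegative root. Then $\xi$ is continuous, is at most $L$, and is positive exactly when $u>1/L$. Moreover, $G<0$ for $0<z<\xi(u)$, and $G>0$ for $z>\xi(u)$. Define

$$C=\int_{1/L}^1\xi(u)\,du .$$

**Theorem 3.** *Assume (H). For every $\zeta>0$ there is $\eta>0$, depending only on $\zeta$ and the rates, such that:*

*(a) the system is stable if $\theta,\epsilon\le\eta$ and $\theta\ln(1/\epsilon)\le C-\zeta$;*

*(b) it is unstable if $\theta\le\eta$ and $\theta\ln(1/\epsilon)\ge C+\zeta$;*

*(c) for every $\theta\in(0,1)$, it is unstable if $\epsilon\le\eta\,e^{-(L+1)/\theta}$.*

In a fluid limit, the total of the fast queues falls at rate at least $\nu-\lambda$ until it vanishes, and it then stays at zero. After that time, $\rho_j=0$ for $j\ge3$. A slow server $i$ is then open if $k\rho_i<\rho_{3-i}$ and shut if $k\rho_i>\rho_{3-i}$. If one slow server is open, the other is shut. If one is shut, all the fast servers are open.

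The first lemma determines how much traffic an open slow server attracts.

**Lemma 3.** *Let $\delta,\zeta>0$. If $\eta$ is small enough, depending only on $\delta$, $\zeta$ and the rates, the following hold after the fast fluid queues have emptied.*

*(i) In case (a) of Theorem 3, $\dot a_2\le\mu_2+\delta$ whenever server 1 is shut.*

*(ii) In cases (b) and (c), $\dot a_i\ge\lambda-\delta$ whenever a slow server $i$ is open and $q_i>0$.*

*Proof.* We work in the neighborhood given by Lemma 1(b). Put

$$x=\sum_{j\ge3}p_j,\qquad Z=\sum_{j\ge3}Q_j,\qquad U=(1-x-2\epsilon)(1-\theta)^Z .$$

Thus $U+2\epsilon$ is the share that the slow servers would have if all the requests at fast servers completed now. Note that

$$0\le1-x-U\le2\epsilon+\theta Z.\tag{6}$$

The pair $(U,Z)$ changes as follows.

- At rate $\lambda x$, $Z$ increases by one and $U$ is multiplied by $1-\theta$.
- When $Z>0$, at rate at least $\nu$, $Z$ decreases by one and $U$ is unchanged.
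- At the rate $m$ at which slow servers are rewarded, $U$ increases by $\theta y$, where $y=(x-(r-2)\epsilon)(1-\theta)^Z\in[0,x]$.

In (i) we have $m\le\mu_2$, and in (ii) we have $m\ge\mu_2$.

Since $Z=o(N)$, we may apply (3) to $(Z-n)^+$. This gives $\nu\langle1_{Z\ge n+1}\rangle\le\lambda\langle x1_{Z\ge n}\rangle$. Consequently, for fixed $M$,

$$\langle1_{Z\ge M}\rangle\le(\lambda/\nu)^M,\qquad(1-\lambda/\nu)\langle x\rangle\le\langle x1_{Z=0}\rangle.\tag{7}$$

For a continuous $\phi\ge0$ on $[0,1]$, let $\Phi(u)=\int_0^u\phi$ and $f=e^{\Phi(U)/\theta}$. Then

$$\frac{\mathcal Lf}f=-\lambda x(1-e^{-U\phi_-})+m(e^{y\phi_+}-1),\tag{8}$$

where $\phi_\pm$ are averages of $\phi$ over points within $\theta$ of $U$. Below, $o(1)$ refers to $\theta,\epsilon\to0$ and is uniform in the state. The positive constants $c',K'$ do not depend on $\theta$ or $\epsilon$, and $K'$ may change from line to line.

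*a) Proof of (i):* Take $\phi=(1-\gamma)\xi$ and $u_0=1/L+\gamma$. Choose $\gamma>0$ so small that $4\lambda\gamma\le\delta$, $u_0+\gamma<1-\gamma$, and $\Phi(1-\gamma)-\Phi(u_0)\ge C-\zeta/2$.

We have $y\le x\le1-U$, and $(e^{zx}-1)/x$ is nondecreasing in $x$. So (8) gives

$$\mathcal Lf/f\le\mu_2x\,[G(U,\phi(U))+o(1)].$$

Hence $\mathcal Lf\le-c'xf$ when $U\ge u_0$, while $\mathcal Lf\le K'e^{\Phi(u_0)/\theta}$ otherwise. By (3),

$$\langle xf1_{U\ge u_0}\rangle\le K'e^{\Phi(u_0)/\theta}.\tag{9}$$

Since $x\ge\epsilon\ge e^{-(C-\zeta)/\theta}$, it follows that $\langle1_{U>1-\gamma}\rangle\le K'e^{-\zeta/(2\theta)}$.

Fix $M$ with $(\lambda/\nu)^M\le\gamma$, and take $\eta$ so small that $2\epsilon+M\theta\le\gamma/2$. On the set $\{u_0+\gamma\le U\le1-\gamma,\ Z<M\}$ we have $x\ge\gamma/2$ by (6). As $\Phi(u_0+\gamma)>\Phi(u_0)$, (9) shows that this set occupies a fraction $o(1)$ of the time.

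Thus $U<u_0+\gamma$ and $Z<M$, except for a fraction $\gamma+o(1)$ of the time. By (6), $\langle p_2\rangle\le\langle1-x\rangle\le1/L+4\gamma$, which proves (i).

*b) Proof of (ii) in case (b):* The other slow server receives traffic at rate $\lambda\epsilon$. By (7), it suffices to make $\langle x1_{Z=0}\rangle$ small.

Take $\phi=\xi+\zeta/2$, so that $\mu_2G(u,\phi(u))\ge4c'>0$ on $[0,1]$. Put

$$\psi(n)=\big(1-(\lambda/\nu)^{M-n}\big)^+,$$

with $M$ so large that $\psi(0)\ge1/2$ and $\nu(\lambda/\nu)^M\le c'$. When $Z<M$, we have $x=1-U+o(1)$ and $x-y\le xM\theta+r\epsilon$. For small $\eta$, (8) then gives $\mathcal Lf/f\ge3c'x-K'\epsilon$.

Let $\tilde f=f\psi(Z)$. At $Z=n<M$,

$$\frac{\mathcal L\tilde f}{f}\ge\psi(n)\frac{\mathcal Lf}f-\lambda x\big(\psi(n)-\psi(n+1)\big)+\nu1_{n>0}\big(\psi(n-1)-\psi(n)\big).$$

For $n>0$, the last two terms have a nonnegative sum. For $n=0$, their sum is at least $-c'x\ge-2c'x\psi(0)$. When $Z\ge M$, we have $\mathcal L\tilde f\ge0=\tilde f$. So in all cases $\mathcal L\tilde f\ge(c'x-K'\epsilon)\tilde f$. By (3),

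$$\langle x1_{Z=0}\rangle\le2\langle x\tilde f\rangle\le K'\epsilon\,e^{(C+\zeta/2)/\theta}\le K'e^{-\zeta/(2\theta)}.$$

*c) Proof of (ii) in case (c):* Take instead $\tilde f=e^{(L+1)U/\theta}1_{Z=0}$. From $e^z-1\ge z$ we obtain

$$\mathcal L\tilde f\ge\big[-\lambda x+\mu_2(L+1)(x-r\epsilon)\big]\tilde f=\mu_2\big[x-(L+1)r\epsilon\big]\tilde f .$$

Therefore $\langle x1_{Z=0}\rangle\le(L+1)r\epsilon\,e^{(L+1)/\theta}\le(L+1)r\eta$. □

The next lemma turns the capture of traffic into growth. Fix $h$ with $r-2<h<(L_1-1-b)/g$, and put

$$g_0=\frac{1+g}2>1,\qquad T=L_1+1,\qquad K=\mu_2+1+rh+(\lambda+4)T .$$

For $\delta>0$, let $\mathcal C(N)$ be the set of states in which:

- $Q_2=\mu_2N$, and at most $\delta N$ of these requests have age below $hN$;
- $\lambda\epsilon N\le Q_1\le\delta N$;
- $Z\le(\nu-\lambda)\epsilon N$ and $|X|\le KN$.

**Lemma 4.** *There is $\delta\in(0,1)$, depending only on the rates and $h$, with the following property. Suppose that $\lambda\epsilon L_1<\delta$ and that the conclusion of Lemma 3(ii) holds. Then, for all large $N$, every $N$-regular path starting in $\mathcal C(N)$ enters some $\mathcal C(N')$ with $N'\ge g_0N$ before time $NT$. Until then, $Q\ge\mu_2N/3$.*

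*Proof.* Otherwise, take a fluid limit along a sequence of counterexamples. The constants in $O(\delta)$ below depend only on the rates. The fast queues are empty after time $\epsilon$, and we have $\epsilon<w_1=O(\delta)$ and $w_2=1$.

*a) Neither slow queue can empty first:* Suppose that $t_0$ is the first zero of $\min(q_1,q_2)$, and that $q_i(t_0)=0<q_{3-i}(t_0)$. Since $\dot a_i\ge\lambda\epsilon$, we have $q_i>0$ on $[0,w_i]$, so $t_0>w_i$. By Lemma 1(a), $\rho_i\to0$ as $t\uparrow t_0$, while $\rho_{3-i}$ stays bounded away from zero. So server $i$ is open just before $t_0$, and $\dot q_i\ge\lambda-\delta-\mu_i>0$ there. This is a contradiction. Since $q_2>0$ on $[0,1]$, both queues are positive on $[0,1]$.

*b) Server 1 captures the traffic:* For $w_1<t<1-\delta/\mu_2$, server 2 is serving requests of initial scaled age at least $h$. Thus $\rho_2\ge h+t>kt\ge k\rho_1$, and server 1 is open. Consequently $a_1(t)=\lambda t+O(\delta)$ and $a_2(t)=O(\delta)$ on $[0,1]$. Define

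$$t_1=1+\frac{a_2(1)}{\mu_2}=1+O(\delta),\qquad t^*=\frac{q_1(0)+a_1(t_1)}{\mu_1}=L_1+O(\delta).$$

On $[1,t_1]$ we have $q_1=\lambda-\mu_1+O(\delta)$. On $(t_1,t^*]$ we have $q_1(t)\ge a_1(t)-a_1(t_1)>0$. By step a), both queues are positive on $[0,t^*]$, so $d_i(t)=\mu_it$ there for $i=1,2$. For $w_1<t\le t^*$, equation (2) gives $t-\rho_1(t)\le t_1$, and hence

$$\rho_1(t)=c_1t+O(\delta).\tag{10}$$

For $t\in[t_1,t^*]$, it also gives $\rho_2(t)\le t-1$. Since $kc_1\ge1$, server 1 is shut throughout $[t_1,t^*]$. Therefore

$$q_1(t^*)=\lambda\epsilon(t^*-t_1)=\lambda\epsilon\,(L_1-1+O(\delta)).\tag{11}$$

*c) Server 2 captures the traffic:* Server 2 is open at $t_1$. Let $t_2$ be the first later time at which $k\rho_2\ge\rho_1$, or $t^*$ if there is none before $t^*$. Then $a_2(t)=\lambda(t-1)+O(\delta)$ on $[1,t_2]$. For every $t\in[t_1,t^*]$ with $t-\rho_2(t)\le t_2$, equation (2) gives $\rho_2(t)=c_2(t-1)+O(\delta)$. Together with (10), this yields

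$$k\rho_2(t)-\rho_1(t)=(kc_2-c_1)(t-1-b)+O(\delta).\tag{12}$$

This applies in particular on $[t_1,t_2]$. As $1+b<L_1$, we obtain $t_2=1+b+O(\delta)$.

*d) Both slow servers drain:* We have

$$a_2(t_2)-\mu_2(t^*-1)=\mu_2g+O(\delta)>0 .$$

By (2), $t-\rho_2(t)\le t_2$ up to time $t^*$, so (12) holds throughout $[t_1,t^*]$. Server 2 is therefore shut on $[t_3,t^*]$ for some $t_3=1+b+O(\delta)$. It follows that $q_2(t^*)=\mu_2g'$, where $g'=g+O(\delta)$.

*e) The new state:* At time $Nt^*$, put $N'=Q_2/\mu_2=(g'+o(1))N$. For small $\delta$, we have $g'>g_0$ and $hg'<t^*-t_3$. Thus the requests at server 2 of age below $hN'$ arrived after $Nt_3$. Their number is at most $(\lambda\epsilon L_1+o(1))N<\delta N'$.

Since $L_1-1>g$, equation (11) gives $\lambda\epsilon N'<Q_1<\delta N'$. Also $Z=o(N)$, and by Lemma 1,

$$|X|/N\to q(t^*)+2\rho_1(t^*)+2\rho_2(t^*)<K .$$

So the state lies in $\mathcal C(N')$ for large $N$. Finally, up to $O(\delta)$, the sum $q_1+q_2$ starts at $\mu_2$, increases until $1+b$, and then decreases to $\mu_2g$. It therefore exceeds $\mu_2/2$ throughout. This contradicts the choice of the sequence. □

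*Proof of Theorem 3.* (a) Let $\omega=\mu_2/(2\lambda)$ and $V=q_2+\omega q_1$. Consider a fluid limit as in Lemma 2, at a time beyond $1/\mu_*+1/(\nu-\lambda)$ at which $V>0$. If server 2 is shut, then

$$\dot V\le\lambda\epsilon-\mu_2+\omega\lambda=\lambda\epsilon-\mu_2/2 .$$

Otherwise $k\rho_2\le\rho_1$ and $\rho_1>0$, so server 1 is shut. By Lemma 3(i),

$$\dot V\le\delta+\omega(\lambda\epsilon-\mu_1).$$

Both bounds are negative for small $\delta$ and $\eta$, and Lemma 2 applies.

(b), (c) Take $\delta$ from Lemma 4. Take $\eta$ so small that Lemma 3(ii) applies and $\lambda\epsilon L_1<\delta$. Start in $\mathcal C(N_0)$, and apply Lemma 4 at the successive entrance times $\tau_n$, with sizes $N_{n+1}\ge g_0N_n$. By the strong Markov property, the probability that some stage is not regular is $O\big(\sum_n(g_0^nN_0)^{-1/2}\big)$. This is below $1/2$ for large $N_0$. If all the stages are regular, then $Q\ge\mu_2N_n/3$ on $[\tau_n,\tau_{n+1}]$, and $\tau_{n+1}\le TN_ng_0/(g_0-1)$. Hence the event $\mathcal E=\{\liminf Q(t)/t>0\}$ occurs.

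Now start from any state with $|X|\le H$, and choose a large $N_0$, depending on $H$, with $\mu_2N_0$ an integer. Suppose that during one time unit the only events are arrivals that bring $Q_1$ to $\lceil\lambda\epsilon N_0\rceil$ and $Q_2$ to $\mu_2N_0$. Suppose that nothing then happens for a time $hN_0$. The resulting state lies in $\mathcal C(N_0)$. Since every $p_i\ge\epsilon$, this scenario has probability bounded below uniformly over $|X|\le H$. The same is therefore true of $\mathcal E$.

By Lévy's zero-one law, $\mathcal E$ occurs almost surely on $\{\liminf|X(t)|<\infty\}$. These two events are disjoint, so $|X(t)|\to\infty$ almost surely. □

### E. Summary of the Theoretical Results

With two servers, a backlogged server is shut whenever the other one has no backlog, so little capacity can be wasted. With more servers, a backlogged server may be open. Theorem 2 shows that this is harmless when $\epsilon$ and $\theta\ln(1/\epsilon)$ are small. Under (H), Lemma 3 shows an abrupt change as $\theta\ln(1/\epsilon)$ crosses $C$. Below $C$, the slowest server receives at most about what it can serve. Above $C$, it receives almost everything whenever it is open and backlogged. Lemma 4 then produces oscillations that grow geometrically.

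## V. A Worked Example

Let $\lambda=20$ and $(\mu_1,\mu_2,\mu_3)=(5,4,21)$. The load is $2/3$, and server 3 alone could carry all the traffic. A perfectly fair allocation exists: the arrival rates $(5/3,\,2/3,\,53/3)$ give every server a mean response time of $0.3$.

Here $L_1=4$, $L_2=5$, $b=15/17$ and $g=24/17$. Since $L_1-1-b=36/17$, condition (H) holds. Ignoring the $O(\delta)$ terms, the cycle of Lemma 4 starts from $(q_1,q_2)=(0,4)$ and runs as follows.

| Scaled time | Server receiving the traffic | $(q_1,q_2)$ at the end |
|---|---|---|
| $0$ to $1$ | 1 | $(15,\ 0)$ |
| $1$ to $32/17$ | 2 | $(180/17,\ 240/17)$ |
| $32/17$ to $4$ | 3 | $(0,\ 96/17)$ |

The backlog is thus multiplied by about $24/17$ in every cycle.

At $u=0.2,\,0.4,\,0.6,\,0.8,\,1$, the root $\xi(u)$ is approximately $0,\,1.36,\,2.28,\,3.28,\,4.97$, and numerical quadrature gives $C\approx1.87$. Neither (H) nor $C$ changes when $\mu_3$ increases, so the instability occurs at arbitrarily light loads.

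The settings used in [1], $\theta=0.001$ and $p_{min}=0.01$, give $\theta\ln(1/p_{min})\approx0.005$, which is far below $C$. We have not computed $\eta$, so this comparison is a guide and does not certify those particular values.

## VI. Conclusion

When response times are observed at completion, the barrier of the fair load balancer cannot in general be lowered independently of the step size. It can with two servers. For every larger number of servers there are rates for which it must exceed $e^{-(C+o(1))/\theta}$. For all service rates, a small barrier above $e^{-c/\theta}$ gives stability at every load below capacity. The ratio of $\theta$ to $\alpha$ plays no part in these results.

Our theorems concern stability, and do not address how fair the stable regime is. The exact critical exponent for rates outside (H) remains open, as does the question of whether identical servers can be destabilized.
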